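# Counting on Edits: A Coupling Proof of the Kazan–Reiter Rule for Setting the Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazan and Reiter convert a limit on an adversary's posterior-to-prior disclosure risk into a value of the differential privacy budget $\varepsilon$. We give a short proof of their theorem under the same assumptions. The proof edits a data set drawn from the adversary's prior so that the sensitive statement becomes true. The edited data set is independent of the number of edits, so the risk bound follows from one expectation. The same construction shows that the recommended budget cannot be increased.

## 1 Introduction

Differential privacy (DP) [3] limits how much one record can change the distribution of a released statistic. An agency that adopts it must choose the budget $\varepsilon$, although its concern is usually what an adversary could come to believe about an individual. Kazan and Reiter [8] connect the two. Suppose an adversary assigns probability $p$ to an individual being in the data and, given inclusion, probability $q$ to that individual having a sensitive value. Under two assumptions on the adversary, they show that an $\varepsilon$-DP release multiplies the probability of the joint event by at most

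$$
\frac{1}{pq+(1-p)e^{-\varepsilon}+p(1-q)e^{-2\varepsilon}}.
$$

Their main theorem inverts this bound to recommend a budget. Its proof rests on a lemma comparing the likelihoods of the release under three composite hypotheses about the individual.

We obtain the bound directly by recognizing its denominator as a probability generating function. First, draw a data set from the adversary's prior. Second, edit it so that the individual is present with a sensitive value. This takes zero, one, or two insertions and deletions, with probabilities $pq$, $1-p$, and $p(1-q)$. Third, pay a factor $e^{-\varepsilon}$ for each edit and take the expectation. This article makes three contributions.

- We prove the risk bound and the budget formula (Theorems 1 and 2 of [8]) at full strength. The argument needs no auxiliary lemma and uses Bayes' theorem once.
- We show that one geometric mechanism attains the bound for every adversary satisfying the assumptions.
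- We recover the optimal budgets in Theorems 3–5 of [8] without differentiation.

## 2 Background and Motivation

We work in the setting of [8] and keep most of its notation.

### 2.1 Differential Privacy

Fix an individual $i$ with record $Y_i$, and let $I_i$ indicate whether $i$ is in the data. Let $\mathbf Y_{-i}$ denote the other $n-1$ records. The input to the mechanism is $D=(\mathbf Y_{-i},Y_i)$ if $I_i=1$, and $D=\mathbf Y_{-i}$ if $I_i=0$. As in [8], the data and the release $T^*$ are discrete.

Fix an output $t^*$, and let $L(d)$ be the probability that the mechanism returns $t^*$ on input $d$. An *edit* is the insertion or deletion of one record. Unbounded $\varepsilon$-DP [2] requires, for every output, that

$$
L(d)\ \ge\ e^{-\varepsilon}L(d')\qquad\text{whenever $d$ and $d'$ differ by one edit.}\tag{1}
$$

For example, let $T$ be an integer statistic that changes by at most one under an edit. For $\varepsilon>0$, the geometric mechanism [5] has

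$$
L(d)=\frac{1-e^{-\varepsilon}}{1+e^{-\varepsilon}}\,e^{-\varepsilon|t^*-T(d)|},\tag{2}
$$

which satisfies (1) by the triangle inequality.

### 2.2 Bayesian Measures of Disclosure Risk

Let $\mathcal S$ be a set of sensitive values, and let $A=\{I_i=1,\ Y_i\in\mathcal S\}$. The adversary has a probability model $\mathcal M$, with

$$
p=P_{\mathcal M}[I_i=1]\in(0,1],\qquad q=P_{\mathcal M}[Y_i\in\mathcal S\mid I_i=1]\in(0,1].
$$

**Definition 1 (Relative Disclosure Risk).** For an output with $P_{\mathcal M}[T^*=t^*]>0$, set

$$
r_i(p,q,t^*)=\frac{P_{\mathcal M}[A\mid T^*=t^*]}{P_{\mathcal M}[A]}.
$$

Our proof uses one further quantity, the number of edits needed to make $A$ true.

**Definition 2 (Edit Count).** The random variable $N$ is given by the following table.

| State of individual $i$ | Edits needed | $N$ | Prior probability |
|---|---|---|---|
| Present, $Y_i\in\mathcal S$ | None | 0 | $pq$ |
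| Absent | Insert | 1 | $1-p$ |
| Present, $Y_i\notin\mathcal S$ | Delete, then insert | 2 | $p(1-q)$ |

Its generating function is

$$
G_{p,q}(x)=E[x^N]=pq+(1-p)x+p(1-q)x^2.
$$

### 2.3 Risk Profiles

A risk profile assigns to each prior $(p,q)$ the largest relative risk $r^*(p,q)\in(0,\infty]$ that the agency will tolerate. The agency seeks an $\varepsilon$ for which every $\varepsilon$-DP release has $r_i(p,q,t^*)\le r^*(p,q)$.

## 3 Theoretical Results

This section states the results, and Appendix A proves them. The two assumptions are those of [8]. The first says that the adversary uses the true mechanism.

**Assumption 1.** For each possible input $d$, $P_{\mathcal M}[T^*=t^*\mid D=d]=L(d)$.

The second says that the state of individual $i$ carries no information about the other records.

**Assumption 2.** Under $\mathcal M$, the distribution of $\mathbf Y_{-i}$ given $\{I_i=0\}$ and its distributions given $\{I_i=1,Y_i=y\}$, for all $y$, equal one distribution $\mu$.

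We need these conditions only for conditioning events of positive probability.

**Theorem 1** (Theorem 1 of [8]). *Under Assumptions 1 and 2, every $\varepsilon$-DP release satisfies*

$$
r_i(p,q,t^*)\ \le\ \frac{1}{G_{p,q}(e^{-\varepsilon})}=\frac{1}{pq+(1-p)e^{-\varepsilon}+p(1-q)e^{-2\varepsilon}}.\tag{3}
$$

To state the main theorem, put $c=1/r^*(p,q)-pq$. For $c>0$, define

$$
\varepsilon_i(p,q)=
\begin{cases}
\log\dfrac{2p(1-q)}{\sqrt{(1-p)^2+4p(1-q)c}-(1-p)}, & 0<q<1;\\[3ex]
\log\dfrac{1-p}{c}, & q=1,
\end{cases}\tag{4}
$$

with $\log 0=-\infty$. For $c\le0$, the profile tolerates a posterior probability of one, and we set $\varepsilon_i(p,q)=\infty$ as in the proofs of [8].

**Theorem 2** (Theorem 2 of [8]). *Under Assumptions 1 and 2, every $\varepsilon$-DP release with $\varepsilon\le\varepsilon_i(p,q)$ satisfies $r_i(p,q,t^*)\le r^*(p,q)$.*

The proof of Theorem 1 loses nothing except in applying (1) to each edit. Equality therefore holds whenever each edit multiplies the likelihood by exactly $e^{\varepsilon}$, which is easy to arrange.

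**Corollary 1.** *Let $T(d)$ be the number of records of $d$ in $\mathcal S$ minus the number outside $\mathcal S$. Release $T$ by the geometric mechanism with budget $\varepsilon>0$. Under Assumptions 1 and 2, equality holds in (3) at $t^*=n$. In particular, if $\varepsilon>\varepsilon_i(p,q)$, then $r_i(p,q,n)>r^*(p,q)$.*

## 4 Using the Edit Count for Setting $\varepsilon$

To meet its profile at all priors, the agency uses the budget

$$
\varepsilon^*=\inf_{p,q\in(0,1]}\varepsilon_i(p,q).
$$

Kazan and Reiter evaluate this infimum for three families of profiles, using two lemmas on the partial derivatives of (4). These lemmas can be avoided. The proof of Theorem 2 shows that

$$
\varepsilon\le\varepsilon_i(p,q)\quad\Longleftrightarrow\quad G_{p,q}(e^{-\varepsilon})\ge\frac1{r^*(p,q)},\tag{5}
$$

and $G_{p,q}$ is affine in each of $p$ and $q$. We can thus locate the most restrictive prior before solving for $\varepsilon$.

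**Corollary 2.** *Let $\tilde r>1$, $0<\tilde a<1$, and $\tilde p,\tilde q\in(0,1]$.*

*(a) If $r^*(p,q)=\tilde r$ everywhere, then $\varepsilon^*=\frac12\log\tilde r$.*

*(b) If $r^*(p,q)=\max\{\tilde a/(pq),\tilde r\}$ for $p=\tilde p$ and is infinite elsewhere, then*

$$
\varepsilon^*=\varepsilon_i\big(\tilde p,\ \min\{1,\tilde a/(\tilde r\tilde p)\}\big).
$$

*(c) If $r^*(p,q)=\max\{\tilde a/(pq),\tilde r\}$ for $q=\tilde q$ and is infinite elsewhere, then*

$$
\varepsilon^*=
\begin{cases}
\varepsilon_i(1,\tilde q), & \tilde q\le\max\{\tilde a/\tilde r,\ 1/(\tilde r+1)\};\\
\varepsilon_i\big(\tilde a/(\tilde r\tilde q),\ \tilde q\big), & \text{otherwise.}
\end{cases}
$$

Evaluating (4) at these points gives the formulas in Theorems 3–5 of [8].

**Example 1.** An agency concerned only with inclusion takes $\tilde q=1$, $\tilde a=1/4$, and $\tilde r=3$. By part (c), the most restrictive prior is $p=1/12$. Condition (5) becomes $\frac1{12}+\frac{11}{12}e^{-\varepsilon}\ge\frac13$. Hence $\varepsilon^*=\log(11/3)\approx1.30$, the value reported for this profile in [8].

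## 5 Relationship to Prior Work

Theorems 1 and 2 and the budgets in Corollary 2 are due to Kazan and Reiter [8], and theirs is the only earlier proof of (3) that we know. Their Lemma 1, a relative of a result of Kifer and Machanavajjhala [10], first averages over $\mathbf Y_{-i}$ for a fixed value of $Y_i$. It then passes from values to sets by two applications of Bayes' theorem, and combines the resulting bounds to compare $\mathcal S$ with its complement. A third application of Bayes' theorem and a decomposition of the marginal likelihood give (3). Pathiraja and Reiter [12] also rely on that lemma. Our coupling replaces this chain with the single computation (6) below. The idea of passing to Theorem 2 by solving a quadratic is from [8]. There, we only replace the verification by squaring and substitution with monotonicity.

Several related bounds have simpler forms. Gong and Meng [6] bound the posterior-to-prior ratio uniformly over priors. Laud and Pankova [11] give a short derivation of a two-term bound from a single upper bound on the distance between an event and its complement. Swanberg et al. [15] obtain a bound of the same shape for replacement of a record. With distance two, this form gives $1/\{pq+(1-pq)e^{-2\varepsilon}\}$, which is weaker than (3) whenever $p<1$ and $\varepsilon>0$. Bounds for beliefs about inclusion under relaxations of DP appear in [9, 14].

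Coupling data sets and paying for the records in which they differ is an established technique. Karwa and Vadhan [7] and Acharya, Sun, and Zhang [1] use it to prove lower bounds for private inference, and the former also average an exponential cost over a random number of changed records. Song, Wang, and Chaudhuri [13] calibrate noise by coupling distributions conditioned on competing secrets. Our contribution is the choice of a coupling between the prior and the prior given $A$ whose endpoint is independent of the number of edits. The mechanism in Corollary 1, a noisy sum observed in its tail, is in the spirit of the maximally biased mechanisms of Ghosh and Kleinberg [4].

## 6 Commentary

The edit count explains the form of the Kazan–Reiter rule. The budget solves a quadratic because at most two edits are needed. The equation becomes linear when $q=1$ because no record ever has to be deleted.

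The proof also separates the roles of the hypotheses. DP bounds the cost of an edit, Assumption 1 identifies the adversary's likelihood with that of the mechanism, and Assumption 2 makes the expectation factor. Corollary 1 shows that the rule is optimal among rules that cover all $\varepsilon$-DP mechanisms, although a particular statistic may permit a larger budget.

## A Proofs

### A.1 The Main Theorem

**Theorem 1.** *Under Assumptions 1 and 2, every $\varepsilon$-DP release satisfies $r_i(p,q,t^*)\le 1/G_{p,q}(e^{-\varepsilon})$.*

*Proof.* Let $\nu$ be the distribution of $Y_i$ given $A$. Draw $D$ from $\mathcal M$ and, independently, $Y'\sim\nu$. Set $D'=D$ if $A$ occurs, and $D'=(\mathbf Y_{-i},Y')$ otherwise. Then $D'$ is reached from $D$ by $N$ edits, so (1) gives $L(D)\ge e^{-\varepsilon N}L(D')$.

Condition on any possible value of $N$. By Assumption 2, $D'$ then consists of $\mathbf Y_{-i}\sim\mu$ and an independent record with distribution $\nu$, namely $Y_i$ if $N=0$ and $Y'$ otherwise. Hence $D'$ is independent of $N$ and, by the case $N=0$, is distributed as $D$ given $A$. With Assumption 1, this yields

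$$
P_{\mathcal M}[T^*=t^*]=E[L(D)]\ \ge\ E\big[e^{-\varepsilon N}L(D')\big]=G_{p,q}(e^{-\varepsilon})\,P_{\mathcal M}[T^*=t^*\mid A].\tag{6}
$$

By Bayes' theorem, $r_i(p,q,t^*)=P_{\mathcal M}[T^*=t^*\mid A]\,/\,P_{\mathcal M}[T^*=t^*]$, and the bound follows. ∎

**Theorem 2.** *Under Assumptions 1 and 2, every $\varepsilon$-DP release with $\varepsilon\le\varepsilon_i(p,q)$ satisfies $r_i(p,q,t^*)\le r^*(p,q)$.*

*Proof.* By Theorem 1, it suffices to prove (5). With $x=e^{-\varepsilon}$, the right side of (5) reads

$$
p(1-q)x^2+(1-p)x\ \ge\ c.
$$

If $c\le0$, both sides of (5) are true. If $c>0$ and $p=q=1$, both are false. Otherwise, the polynomial increases strictly from zero on $[0,\infty)$, and it equals $c$ at $x=e^{-\varepsilon_i(p,q)}$. Indeed, by (4), this value is the positive root given by the quadratic formula when $q<1$, and is $c/(1-p)$ when $q=1$. So the inequality holds exactly when $\varepsilon\le\varepsilon_i(p,q)$. ∎

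### A.2 The Corollaries

*Proof of Corollary 1.* Every input under consideration has at most $n$ records, so $T(d)\le n$. At $t^*=n$, (2) therefore makes $L(d)$ proportional to $e^{\varepsilon T(d)}$. Each edit from $D$ to $D'$ deletes a record outside $\mathcal S$ or inserts one in $\mathcal S$, and so raises $T$ by one. Thus $L(D)=e^{-\varepsilon N}L(D')$, and (6) is an equality. The last claim follows from (5). ∎

*Proof of Corollary 2.* Write $x=e^{-\varepsilon}\in(0,1]$. By (5), $\varepsilon\le\varepsilon^*$ exactly when $G_{p,q}(x)\ge1/r^*(p,q)$ for all $(p,q)$.

For (a), $N\le2$ gives $G_{p,q}(x)\ge x^2$, while $G_{1,q}(x)\to x^2$ as $q\to0$. The condition is therefore $x^2\ge1/\tilde r$.

For (b) and (c), put $h(x)=q-(1-q)x$ and use the identities

$$
\frac{G_{p,q}(x)}{pq}=1+\frac{1-p}{pq}\,x+\frac{1-q}{q}\,x^2,
\qquad
G_{p,q}(x)=x+p(1-x)h(x).
$$

Consider the line $p=\tilde p$ in (b), or $q=\tilde q$ in (c). Where $pq\le\tilde a/\tilde r$, the condition is $G_{p,q}(x)/(pq)\ge1/\tilde a$. Its left side is nonincreasing in $p$ and $q$ by the first identity, so only the right endpoint of this part of the line matters. This settles (b) for $\tilde p\le\tilde a/\tilde r$ and (c) for $\tilde q\le\tilde a/\tilde r$.

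In the other cases, that endpoint has $pq=\tilde a/\tilde r$. It remains to impose $G_{p,q}(x)\ge1/\tilde r$ on the segment $pq\ge\tilde a/\tilde r$. By the second identity, $G_{p,q}(x)$ is nondecreasing in $q$, so the left endpoint of the segment decides (b).

For (c), take $q=\tilde q$. The function $h$ is nonincreasing, and $h(1/\tilde r)$ has the sign of $\tilde q-1/(\tilde r+1)$.

- Suppose $\tilde q\le1/(\tilde r+1)$. Then $G_{1,\tilde q}(1/\tilde r)\le1/\tilde r$. Since $G_{1,\tilde q}$ is strictly increasing, the condition at $p=1$ forces $x\ge1/\tilde r$. Hence $h(x)\le0$, and the condition follows for all smaller $p$. So $p=1$ decides.
- Suppose $\tilde q>1/(\tilde r+1)$. If $x\ge1/\tilde r$, then $G_{p,\tilde q}(x)\ge G_{p,\tilde q}(1/\tilde r)\ge1/\tilde r$ for every $p$. If $x<1/\tilde r$, then $h(x)>0$ and $G_{p,\tilde q}(x)$ increases with $p$. In either case, the left endpoint $p=\tilde a/(\tilde r\tilde q)$ decides. ∎
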